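# Minimax Rate-Optimality of Alternating Sequential Filters under Structured Noise that is Sparse at Every Scale

Claude

*Autonomous unpublished manuscript*

Abstract— **Alternating Sequential Filters (ASFs) are the standard morphological remedy for binary images that suffer from both clutter and dropouts. We prove that, when the noise is sparse at every scale, they are minimax optimal among all estimators, up to a constant factor. Let $W\subset\mathbf Z^d$ be finite with at least two points, and let the signal be both open and closed with respect to the $R$-fold Minkowski sum of $W$. The noise may alter the image arbitrarily inside overlapping random cubes, which are placed independently or obey a product bound. Cubes of side $2^j$ have density at most $\mu_j$, and each $\mu_j$ is below a small constant depending on $W$. The minimax fraction of wrong pixels is then of order $\min\{1,\sum_j\mu_j\min(1,2^j/R)\}$. An ASF stopped at a suitable fixed fraction of $R$ attains this rate from one observation, without knowing the $\mu_j$. For cubes of bounded size we also prove strong consistency as $R\to\infty$. Finally, under independent pixel flips, no cascade of boundedly many erosions and dilations attains the rate $1/R$.**

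Keywords— **Mathematical Morphology, Alternating Sequential Filter, Boolean Model, Minimax Estimation, Strong Consistency, Renormalization**

## I. Introduction

In [1], [2], Sidiropoulos, Baras, and Berenstein gave statistical justifications for the basic morphological filters. Under a uniform prior on smooth images, openings are Maximum *A Posteriori* (MAP) estimators for union noise, and closings are MAP estimators for intersection noise. The main point of [2] is that the noise may have geometric structure. It may, for instance, be a system of overlapping particles of several types.

That analysis leaves three things open. The noise either adds pixels or deletes them, but never does both. Consistency concerns a growing number of observations on a fixed finite lattice. And the number of wrong pixels in a single restored image is not determined, although [2] points out that it must depend on how the signal and noise particles interact.

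For two-sided noise, practitioners use the Alternating Sequential Filter (ASF): open and close at size 1, then at size 2, and so on. We determine its worst-case error up to a constant factor. Suppose that the signal is both open and closed at size $R$, and that noise particles of size about $2^j$ have density at most $\mu_j$, in the sense of (2) below. If every $\mu_j$ is below a threshold that depends only on the structural element, the expected fraction of pixels misclassified by a suitably stopped ASF is at most a constant times

$$\mathcal E_R(\mu)\triangleq\sum_{j\ge0}\mu_j\min\left(1,\frac{2^j}{R}\right).\tag{1}$$

In the worst case, every estimator has error at least a constant times $\min(1,\mathcal E_R(\mu))$. This holds even for estimators that know the law of the noise, which the ASF does not.

The threshold applies to each size separately, so the hypothesis allows almost every observed pixel to be wrong. We also show that, for bounded particles, the errors concentrate near the corners of the signal, and that a cascade of erosions and dilations needs an unbounded number of stages to match the ASF.

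## II. Background

ASFs go back to Sternberg [3], and their algebraic theory is developed in [4]. The closest earlier work is that of Schonfeld and Goutsias [5], who identified ASFs as smoothing morphological filters that best preserve image structure in a least mean difference sense. Haralick, Dougherty, and Katz [6] proposed a morphological analogue of the Wiener filter, based on size spectra. Coupier, Desolneux, and Ycart [7] analyzed area filters under impulse noise. In statistics, Korostelev and Tsybakov [8] developed minimax image reconstruction under independent noise, and Walther [9] used morphological operations with balls to estimate sets from independent samples. We know of no earlier result that matches the error of an ASF with a lower bound over all estimators, even for independent pixel flips.

Our proof borrows the hierarchical treatment of sparse noise used by Gács [10], by Gouéré [11] for Boolean models, and by Bravyi and Haah [12] for decoding. A one-dimensional relative of the ASF is studied by renormalization in [13]. The main new ingredient is Lemma 2. It controls the filter up to the boundary of the signal, where an opening can enlarge a small defect into one that a closing of the same size cannot fill.

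We use the maximum norm $\|\cdot\|$ on $\mathbf Z^d$, $d\ge1$. Fix a finite $W\subset\mathbf Z^d$ with $|W|\ge2$ and diameter $D$. It need not be convex or symmetric. The letters $c,C$ denote positive constants that depend only on $W$ and $d$, and may change from line to line.

Write $kW$ for the $k$-fold Minkowski sum of $W$. The opening of size $k$, $Y\circ kW$, is the union of the translates of $kW$ contained in $Y$. The closing of size $k$ is $Y\bullet kW=(Y^c\circ(-kW))^c$. Thus $y\in Y\bullet kW$ if and only if every translate of $-kW$ containing $y$ meets $Y$. For an integer $R\ge1$, the signal class is

$$\Phi_R\triangleq\{X\subseteq\mathbf Z^d:\ X\circ RW=X=X\bullet RW\}.$$

An *ASF of order $n$* is a finite sequence of openings and closings, called *stages*, with nondecreasing sizes in $\{1,\dots,n\}$. We require that, for each integer $1\le k\le n/2$, at least one opening and one closing have size in $[k,2k]$. This covers the usual filter with sizes $1,2,3,\dots$, beginning with either operation, and the cheaper one with sizes $1,2,4,\dots$. Order $0$ means the identity.

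A cube of *octave* $j$ is any translate of $\{1,\dots,2^j\}^d$. Given nonnegative numbers $\mu=(\mu_j)_{j\ge0}$, assign it the *weight* $\mu_j2^{-jd}$. A random collection $\mathcal N$ of such cubes has *spectrum* $\mu$ if, for all $k$ and all distinct cubes $T_1,\dots,T_k$,

$$Pr(T_1,\dots,T_k\in\mathcal N)\le\prod_{i=1}^k\mathrm{weight}(T_i).\tag{2}$$

An *observation of $X$ with noise spectrum $\mu$* is any random image $Y$ that agrees with $X$ outside the cubes of such a collection. Inside the cubes, an adversary who knows both $X$ and $\mathcal N$ may choose $Y$. This includes $Y=(X\cup N_1)\setminus N_2$ for independent stationary Boolean models $N_1,N_2$ with finite grains of any shape: simply enclose each grain in a cube.

The error of an estimator $\widehat X$ on a finite window $B$ is

$$e_B(\widehat X,X)\triangleq\frac1{|B|}\sum_{x\in B}Pr(x\in\widehat X\triangle X).$$

Finally, a *tile of size $m$* is a set $P=a+mW$. A *representation* of $y\in P$ is a vector $\alpha$ of nonnegative integers, indexed by $W$, with $\sum\alpha_w=m$ and $y=a+\sum\alpha_ww$. The *core* $P^{(t)}$ consists of the points that have a representation with at least two entries $\ge t$. For $2t\le m$,

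$$P^{(t)}=\bigcup_{w\ne w'}\big(a+tw+tw'+(m-2t)W\big).\tag{3}$$

Passing to the core only trims corners, since each point of $P\setminus P^{(t)}$ is within $|W|Dt$ of one of the points $a+mw$.

Cores of translates of $-mW$ are defined in the same way. Given $X$, a *monochrome tile* is a translate of $mW$ inside $X$, or of $-mW$ inside $X^c$. If $X\in\Phi_R$, every pixel $x$ lies in a monochrome tile of size $R$. The *depth* of $x$ is the largest $t$ such that $x\in Q^{(t)}$ for some such tile $Q$.

## III. Results

**Theorem 1:** (Error of the ASF) There are positive constants $\varepsilon,\kappa,C$, depending only on $W$ and $d$, with the following property. Let $X\in\Phi_R$, and let $Y$ be an observation of $X$ with noise spectrum $\mu$, where $\mu_j\le\varepsilon$ for all $j$. Let $\widehat X$ be the output of any ASF of order $\lfloor R/\kappa\rfloor$ applied to $Y$. Then, for every cube $B$ of side at least $R$,

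$$e_B(\widehat X,X)\le C\,\mathcal E_R(\mu).$$

*Proof:* There are four steps. We show that the filter repairs one defect in a tile, iterate this over all scales, deduce a bound for a single pixel, and sum over the window. Until the last step, the image $X$ and the order $n\ge1$ are arbitrary.

Let $Z_s$ be the image after all stages of size at most $s$. Thus $Z_0=Y$ and $Z_n=\widehat X$. We shall often use *persistence*: once the image contains a union of tiles of size $m$, it keeps that set through all later stages of size at most $m$. This holds because closings remove nothing and $mW$ is open at every size $k\le m$. By (3), the core $P^{(t)}$ persists through stages of size at most $m-2t$.

*Step 1: Repairing one defect.* We begin with a standard proximity property of integer programs (compare [14]).

**Lemma 1:** There is an integer $C_0$, depending only on $W$, such that if $y,z$ lie in a tile and $\alpha$ represents $z$, then $y$ has a representation $\beta$ with $|\beta_w-\alpha_w|\le C_0\|y-z\|$ for all $w$.

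*Proof:* For a closed orthant $O$, consider the integer triples $(\alpha,\beta,v)$ with

$$\alpha,\beta\ge0,\quad v\in O,\quad \sum\alpha_w=\sum\beta_w,\quad \sum(\beta_w-\alpha_w)w=v.$$

These are the integer points of a rational polyhedral cone. By Gordan's lemma, they form a finitely generated additive monoid.

Take any representation $\beta'$ of $y$, choose $O\ni y-z$, and write $(\alpha,\beta',y-z)$ as a sum of generators. The $\ell^1$ norm is additive on $O$, so at most $d\|y-z\|$ summands have $v\neq0$. Let $(\alpha^*,\beta^*,y-z)$ be their sum. Then $\alpha^*\le\alpha$, and $\beta=\alpha-\alpha^*+\beta^*$ is the required representation. ∎

**Lemma 2:** There is an integer $L$, depending only on $W$, with the following property. Let $1\le s\le\rho$ be integers, let $n\ge L\rho$, and let $P$ be a tile of size $m\ge3L\rho$. If $P\setminus Z_s$ has diameter at most $\rho$, then $P^{(L\rho)}\subseteq Z_{L\rho}$.

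*Proof:* Put

$$C_1=1+(1+C_0)|W|D,\qquad C_2=6|W|C_1(1+C_0D)+C_0,\qquad L=|W|C_2^{|W|+1}.$$

Let $H=P\setminus Z_s$. If $H$ is empty, persistence suffices. Otherwise fix $z\in H$. For $y\in P$, let $M_w(y)$ be the largest $w$-entry of any representation of $y$. By Lemma 1, each $M_w$ is $C_0$-Lipschitz on $P$.

One of the $|W|+1$ intervals $(C_2^i\rho,C_2^{i+1}\rho]$, $0\le i\le|W|$, contains none of the numbers $M_w(z)$. Write it as $(\delta,C_2\delta]$, and set

$$F=\{w:M_w(z)>C_2\delta\},\qquad\tau=3C_1\delta,\qquad k=2|W|\tau.$$

The set $F$ is nonempty because $m>|W|C_2\delta$. Also, $M_u(z)\le\delta$ for $u\notin F$, and

$$k+C_0(kD+\delta)=C_2\delta\le L\rho.\tag{4}$$

We claim that $E\triangleq(P\setminus H)\circ kW$ contains every $y\in P$ with $\|y-z\|>C_1\delta$.

If $\|y-z\|>kD+\delta$, any tile of size $k$ in $P$ that contains $y$ misses $H$. Otherwise, (4) gives $M_w(y)\ge k$, and hence $y+k(W-w)\subseteq P$, for every $w\in F$. Choose a signed coordinate function $\varphi$ with $\varphi(z-y)=\|z-y\|$, and let $w$ maximize $\varphi$ on $F$. Suppose that $y+k(W-w)$ contains a point of $H$, say

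$$z'=y+\sum_u\beta_u(u-w),\qquad\beta_u\ge0,\quad\sum\beta_u=k.$$

For $u\notin F$ we have $\beta_u\le M_u(z')\le(1+C_0)\delta$. For $u\in F$ we have $\varphi(u-w)\le0$. Therefore

$$\|z-y\|-\delta\le\varphi(z'-y)\le(1+C_0)|W|D\delta,$$

which contradicts $\|y-z\|>C_1\delta$. The claim follows.

The filter has a closing of some size $k'\in[k/2,k]$. Since $k'>s$ and $E\subseteq Z_s$, persistence shows that the input of this closing contains $E$. We show that its output contains $P^{(\tau)}$.

Let $y\in P^{(\tau)}\setminus E$, so that $\|y-z\|\le C_1\delta$. Take any translate $a'-k'W$ containing $y$, and write $y=a'-\sum\beta_uu$ with $\sum\beta_u=k'\ge|W|\tau$. Some $\beta_u$ is at least $\tau$. Since $y\in P^{(\tau)}$, it has a representation in $P$ with an entry $\ge\tau$ at some $w\ne u$. The point

$$y'=y+\tau(u-w)$$

therefore lies in both $P$ and $a'-k'W$. Moreover $\|y'-z\|\ge\tau-C_1\delta>C_1\delta$, so $y'\in E$. Thus every translate of $-k'W$ through $y$ meets $E$, and the closing restores $y$.

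Finally, $P^{(L\rho)}\subseteq P^{(\tau)}$ persists through size $L\rho$, because $m-2L\rho\ge L\rho$. ∎

*Step 2: Iterating over scales.* Let $K=|W|+2$. Choose a power of two $\Lambda\ge1+L(2KD+1)$, and put $s_i=\Lambda^i$. A *cell of level $i$* is a tile of size $Ks_i$. The *children* of a cell $P=a+Ks_{i+1}W$ are the level-$i$ cells

$$a+s_i\sum_w\gamma_ww+Ks_iW,\qquad\gamma_w\in\mathbf Z_{\ge0},\quad\sum\gamma_w=K(\Lambda-1).$$

They lie in $P$, and there are at most $S\triangleq(K\Lambda)^{|W|}$ of them. Furthermore,

$$P^{(s_i)}\subseteq\bigcup_{P'\text{ child of }P}(P')^{(s_i)}.\tag{5}$$

To see this, take a representation $\alpha$ with two entries $\ge s_i$, and subtract $s_i$ from both to obtain $\alpha'$. Then $\sum\lfloor\alpha'_w/s_i\rfloor\ge K\Lambda-2-|W|=K(\Lambda-1)$. So there is a child with $s_i\gamma\le\alpha'$. In that child the point has the representation $\alpha-s_i\gamma$, which still has two entries $\ge s_i$.

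The *level of a cube* is the least $i$ such that its side is at most $s_i$. Two level-$i$ cells are *separated* if their distance is at least $s_i$. No cube of level at most $i$ then meets both. Recursively, call a level-$i$ cell *bad* if it meets a level-$i$ cube of $\mathcal N$, or if $i\ge1$ and it has two separated bad children.

**Lemma 3:** Let $s_i\le n$. If a level-$i$ cell $P\subseteq X$ is not bad and meets no cube of $\mathcal N$ of level greater than $i$, then $P^{(s_i)}\subseteq Z_{s_i}$.

*Proof:* At level $0$ we have $P\subseteq Y$, and persistence applies.

Let $P=a+Ks_{i+1}W$ satisfy the hypotheses at level $i+1$. It meets no noise cube of level greater than $i$, so the induction hypothesis applies to each child that is not bad. By (5), $P^{(s_i)}\setminus Z_{s_i}$ lies in the union of the bad children. No two of these are separated, so their union has diameter at most $\rho=(2KD+1)s_i$. Note that $s_i+L\rho\le s_{i+1}$.

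For $w\neq w'$, the tile

$$P_{ww'}=a+s_iw+s_iw'+(Ks_{i+1}-2s_i)W$$

lies in $P^{(s_i)}$ and has size at least $3L\rho$. Lemma 2 gives $P_{ww'}^{(L\rho)}\subseteq Z_{L\rho}$. These cores cover $P^{(s_{i+1})}$, since $s_i+L\rho\le s_{i+1}$. As $K\ge3$, the set $P^{(s_{i+1})}$ persists through size $s_{i+1}$. ∎

Let $\nu_i$ be the sum of the $\mu_j$ over the octaves of level $i$. The level-$i$ cubes that meet a given set of diameter at most $2KDs_{i+1}$ have total weight at most $C_3\nu_i$, where $C_3=(2KD\Lambda^2+1)^d$. Define

$$q_{-1}=0,\qquad q_i=C_3\nu_i+S^2q_{i-1}^2.\tag{6}$$

**Lemma 4:** A level-$i$ cell is bad with probability at most $q_i$.

*Proof:* Define a *witness* for the cell to be either a single level-$i$ cube meeting it, or the union of witnesses for two separated children. The cell is bad exactly when $\mathcal N$ contains a witness.

Every cube in a witness meets the cell and has level at most $i$. Hence witnesses for separated children have no cube in common. Give each witness the product of the weights of its cubes. By induction, these products sum to at most $q_i$. Now apply (2) and the union bound. ∎

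Set $\varepsilon=(4\Lambda S^2C_3\log_2\Lambda)^{-1}$. Then $C_3\nu_i\le1/(4\Lambda S^2)$, and induction in (6) gives

$$q_i\le\frac1{2\Lambda S^2},\qquad q_i\le C_3\nu_i+\frac{q_{i-1}}{2\Lambda}.\tag{7}$$

*Step 3: A single pixel.* Set $\kappa=|W|K\Lambda$.

**Lemma 5:** Let $x\in Q^{(t)}$, where $t\ge0$ and $Q$ is a monochrome tile of size at least $\kappa n$. Let $I$ be the largest index with $s_I\le\min(n,\max(t,1))$. Then

$$Pr(x\in\widehat X\triangle X)\le(S+1)\sum_{i\ge I}q_i.$$

*Proof:* Complementation turns an ASF for $W$ into an ASF for $-W$, and by reflection the same constants serve for both. So we may assume $Q\subseteq X$. Define $J$ by $s_J\le n<s_{J+1}$.

Take a representation of $x$ with two entries $\ge t$. Let $w$ carry its largest entry, which is at least $K\Lambda n\ge Ks_{J+1}$. Let $w'\ne w$ carry an entry $\ge t$. Put

$$\sigma=\min(t,s_I),\qquad x'=x-\sigma(w'-w),\qquad P_i=x'+Ks_{i+1}(W-w)\quad(I\le i\le J).$$

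Each $P_i$ is a level-$(i+1)$ cell contained in $Q$. Outside an event of probability at most $(S+1)\sum_{i\ge I}q_i$, both of the following hold:

- No child of any $P_i$ is bad.
- For every $i\ge I$, no level-$i$ noise cube comes within distance $KDs_{i+1}$ of $x'$.

Assume that they hold. Then $P_i$ meets no noise cube of level $\ge i$, so Lemma 3 and (5) give

$$P_i^{(s_i)}\subseteq Z_{s_i}\qquad(I\le i\le J).\tag{8}$$

Let $E_i=x+|W|s_i(W-w)$. We prove by induction that $E_{i+1}\subseteq Z_{s_i}$ for $I\le i\le J$. A point of $E_{i+1}$ has the form

$$y=x+\sum_{u\ne w}\beta_u(u-w),\qquad\sum\beta_u\le|W|s_{i+1}.$$

It has a representation in $P_i$ with entry $\beta_{w'}+\sigma$ at $w'$, entry $\beta_u$ at each $u\ne w,w'$, and entry at least $2s_{i+1}-\sigma\ge s_i$ at $w$.

First let $i=I$. If $t\ge1$, then $\sigma=s_I$, so $y\in P_I^{(s_I)}$ and (8) applies. If $t=0$, then $I=0$ and $P_0$ meets no noise cube, so $y\in P_0\subseteq Z_1$.

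Now let $i>I$. If some $\beta_u\ge s_i$, then (8) applies again. Otherwise $y\in E_i$. By the induction hypothesis $E_i\subseteq Z_{s_{i-1}}$, and by persistence $E_i\subseteq Z_{s_i}$.

The tile $E_{J+1}$ contains $x$ and has size greater than $n$. It therefore persists to the output, and $x\in\widehat X$. ∎

*Step 4: Summing over the window.* From now on $X\in\Phi_R$, and $B$ is a cube of side at least $R$.

**Lemma 6:** For each integer $t\ge1$, at most $Ct|B|/R$ pixels of $B$ have depth less than $t$.

*Proof:* We count those in $X$; the count in $X^c$ is symmetric. Each has a representation, in a tile of size $R$ inside $X$, with some entry at least $R/|W|$. Let $A_w$ be the set of those for which this entry can be taken at $w$. Fix $w'\ne w$, and put $v=w'-w$ and $h=\lfloor R/(2|W|)\rfloor$.

If $x\in A_w$ and $t\le i\le h$, then $x+iv$ has depth at least $t$. So each progression $y,y+v,\dots,y+hv$ contains at most $t$ points of $A_w$. At most $(1+D)^d|B|$ such progressions meet $B$, and each pixel lies in $h+1$ of them. Hence $(h+1)|A_w|\le t(1+D)^d|B|$. Sum over $w$. ∎

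If $R<\kappa$, the filter is the identity, and $e_B\le\sum\mu_j\le\kappa\,\mathcal E_R(\mu)$.

Otherwise $n=\lfloor R/\kappa\rfloor\ge R/(2\kappa)$. Apply Lemma 5 to each pixel, with $t$ equal to its depth. If $I\le i$, then either $n<s_{i+1}$ or $t<s_{i+1}$. By Lemma 6, the fraction of pixels with $I\le i$ is thus at most $C\omega_i$, where $\omega_i=\min(1,s_i/R)$. It follows that $e_B\le C\sum_iq_i\omega_i$.

Since $\omega_i\le\Lambda\omega_{i-1}$, inequality (7) gives $q_i\omega_i\le C_3\nu_i\omega_i+\frac12q_{i-1}\omega_{i-1}$, where the last term is absent for $i=0$. Taking partial sums and passing to the limit,

$$\sum_iq_i\omega_i\le2C_3\sum_i\nu_i\omega_i\le2C_3\Lambda\,\mathcal E_R(\mu).$$

This proves Theorem 1. ■

The matching lower bound already holds for union noise that is independent of the signal.

**Theorem 2:** (Minimax Lower Bound) Let $0\le\mu_j\le1$ for all $j$, let $R\ge1$, and let $B$ be finite and nonempty. There exist a random signal $X\in\Phi_R$ and an independent stationary Boolean model $N$ such that $Y=X\cup N$ has noise spectrum $\mu$, and every estimator based on $Y$ satisfies

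$$e_B(\widehat X,X)\ge c\,\min(1,\mathcal E_R(\mu)).$$

*Proof:* We construct a striped signal whose edges carry bumps that cannot be told apart from noise grains. The argument is a version of Assouad's testing method (see [8]), applied to all scales at once.

Let $\ell(x)=\sum_{i=1}^d(2D+1)^{i-1}x_i$, which is injective on $W$. Let $w_-$ and $w_+$ minimize and maximize $\ell$ on $W$, and put

$$b=\ell(w_+-w_-),\qquad\Gamma=\bigcup_{k\ge1}k(W-w_-).$$

The set $\Gamma$ contains $0$ and is closed under addition. Each $g\in\Gamma$ satisfies $\|g\|\le D\ell(g)$.

The *phase* $\theta(y)\in\{0,\dots,5bR-1\}$ is the residue of $\ell(y)$ modulo $5bR$. The *height* of $y$ is $\mathrm{ht}(y)=3bR-\theta(y)$. Let $X_0=\{\theta\ge3bR\}$. Call $X$ a *staircase image* if $X_0\subseteq X\subseteq\{\theta\ge2bR\}$ and

$$y\in X,\quad g\in\Gamma,\quad\theta(y)+\ell(g)<5bR\quad\Longrightarrow\quad y+g\in X.$$

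Unions of staircase images are staircase images. Every staircase image lies in $\Phi_R$, because each pixel $y$ lies in the monochrome tile shown below.

| Pixel | Monochrome tile |
|---|---|
| $y\in X$, $\theta(y)<4bR$ | $y+R(W-w_-)$ |
| $y\in X$, $\theta(y)\ge4bR$ | $y+R(W-w_+)$ |
| $y\notin X$, $\theta(y)\ge bR$ | $y-R(W-w_-)$ |
| $y\notin X$, $\theta(y)<bR$ | $y-R(W-w_+)$ |

Next we choose $\mu'\le\mu$ such that

$$\sum\mu'_j\le1,\qquad\mathcal E_R(\mu')\ge\tfrac13\min(1,\mathcal E_R(\mu)).\tag{9}$$

If $\sum\mu_j\le1$, take $\mu'=\mu$. If the octaves with $2^j\ge R$ carry mass at least one, keep one unit of their mass. In the remaining case, keep one unit of mass from the highest octaves, and let $j^*$ be the lowest octave used. Then $\mathcal E_R(\mu')\ge2^{j^*}/R$, while the discarded part contributes at most $2^{j^*+1}/R$. This gives (9).

To define the grains, put

$$r_j=\lfloor(2^j-1)/2\rfloor,\qquad h_j=\min\big(R,\,1+\lfloor r_j/(2D)\rfloor\big),\qquad a_j=\lceil h_j/2\rceil,$$

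$$G_j=\{u+g:\ \|u\|\le r_j/2,\ g\in\Gamma,\ \theta(u)+\ell(g)<h_j\}.$$

Then $a_j\ge c\min(R,2^j)$. Points of $G_j$ have norm at most $r_j$, so $G_j$ fits in a cube of octave $j$.

Call the grain $z+G_j$ *attached* if $1\le\mathrm{ht}(z)\le h_j$. In that case $X_0\cup(z+G_j)$ is a staircase image. Indeed, the phases in the grain lie in $[2bR,4bR)$. Adding an element of $\Gamma$ to one of its points, without wrapping the phase, either stays in the grain or reaches a phase of at least $\theta(z)+h_j\ge3bR$.

We claim that each pixel $y$ with $1\le\mathrm{ht}(y)\le a_j$ lies in at least $c2^{jd}$ attached translates of $G_j$. Split the phases into consecutive intervals of length $a_j$, the last possibly shorter. There are at least $c2^{jd}$ points of norm at most $r_j/4$, and their phases meet at most $C$ of these intervals. For $h_j=R$ this is because there are only $C$ intervals in all, and for $h_j<R$ it is because $|\ell|\le Ca_j$ on these points.

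Take the points in the most populated interval, and subtract from each of them one that has least phase. This yields at least $c2^{jd}$ points $u$ with $\|u\|\le r_j/2$ and $\theta(u)<a_j$. For each such $u$, the grain $(y-u)+G_j$ contains $y$. It is attached, since $1\le\mathrm{ht}(y-u)\le2a_j-1\le h_j$. The claim follows.

Now select each pair $(z,j)$ independently with probability $1-\exp(-\mu'_j2^{-jd})$. Let $N$ be the union of the selected grains $z+G_j$. Their enclosing cubes satisfy (2). Let $U$ be the union of the attached ones, and let $U'$ be the corresponding union for a second, independent selection. Put

$$X=X_0\cup U',\qquad\widetilde X=X_0\cup U,\qquad Y=X\cup N.$$

Exchanging the attached grains of the two selections preserves their joint law and leaves $Y$ unchanged, but it exchanges $X$ and $\widetilde X$. Hence, for any estimator and any $y\notin X_0$,

$$Pr(y\in\widehat X\triangle X)\ge\tfrac12Pr(y\in X\triangle\widetilde X)=e^{-\lambda(y)}\big(1-e^{-\lambda(y)}\big)\ge\lambda(y)/5.$$

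Here $\lambda(y)$ is the sum of $\mu'_j2^{-jd}$ over all pairs $(z,j)$ whose grain is attached and contains $y$. We used $\lambda(y)\le\sum\mu'_j\le1$.

By the claim, $\lambda(y)\ge c\sum_j\mu'_j\mathbf 1\{1\le\mathrm{ht}(y)\le a_j\}$. The average of this lower bound over the $5bR$ phases is at least $c\,\mathcal E_R(\mu')$. Translation by the first unit vector shifts all phases by one, so some translate of the construction attains at least this average on $B$. Now apply (9). ■

*Remark:* Suppose that all $\mu_j\le\varepsilon$ and that $B$ is a cube of side at least $R$. By Theorems 1 and 2, the minimax error over signals in $\Phi_R$ and observations with spectrum $\mu$ is of order $\min(1,\mathcal E_R(\mu))$. For fixed $\mu$, it tends to zero as $R\to\infty$ if and only if $\sum\mu_j<\infty$.

For bounded particles we can also say where the errors occur, and a much smaller filter suffices.

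**Theorem 3:** (Localization and Strong Consistency) Suppose that $\mu_j\le\varepsilon$ for all $j$, and $\mu_j=0$ for $j>j_0$. There are $\eta>0$, depending only on $W$ and $d$, and $c',C'>0$, depending also on $j_0$, such that the following hold for observations with spectrum $\mu$.

(a) Let $X$ be any image, and let $x\in Q^{(t)}$ for a monochrome tile $Q$ of size at least $\kappa n$, $n\ge1$. Every ASF of order $n$ satisfies

$$Pr(x\in\widehat X\triangle X)\le C'\exp\big(-c'\min(t,n)^\eta\big).$$

(b) For each large $R$, let $X_R\in\Phi_R$ be observed once and filtered by an ASF of order between $(\log R)^{2/\eta}$ and $R/\kappa$. Let $B_R$ be a cube whose side lies between $R$ and a fixed power of $R$. Almost surely, for all large $R$, every wrong pixel in $B_R$ has depth less than $(\log R)^{2/\eta}$. In particular, the fraction of wrong pixels in $B_R$ is eventually at most $C(\log R)^{2/\eta}/R$.

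*Proof:* Let $i_0$ be the level of octave $j_0$. For $i>i_0$, recursion (6) reads $S^2q_i=(S^2q_{i-1})^2$. With (7), this gives $q_i\le2^{-2^{i-i_0}}$ for $i\ge i_0$. Hence $\sum_{i\ge I}q_i\le C'\exp(-c'2^I)$ for all $I$.

Set $\eta=1/\log_2\Lambda$. In Lemma 5 we have $2^I=s_I^\eta\ge(\min(t,n)/\Lambda)^\eta$, which proves (a).

By (a), the probability that some pixel of $B_R$ of depth at least $(\log R)^{2/\eta}$ is wrong is at most $C'|B_R|\exp(-c'\log^2R)$. This is summable in $R$. The Borel–Cantelli lemma and Lemma 6 give (b). ■

The last theorem explains why one alternates many times. For independent flips of probability $p\le\varepsilon$, Theorem 1 gives error at most $Cp/R$. A single open-close cannot achieve this, whatever structural elements it uses, and neither can any cascade of fixed length.

**Theorem 4:** (Failure of Short Cascades) Fix $k\ge1$ and $0<p<1/2$. Let $Y$ be obtained by flipping the pixels of $X$ independently with probability $p$. For each $R$, let $f_R$ be a composition of $k$ erosions and dilations by arbitrary finite nonempty sets, and let $B_R$ be a cube of side $R$. Then

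$$R\cdot\sup_{X\in\Phi_R}e_{B_R}(f_R(Y),X)\longrightarrow\infty\quad\text{as }R\to\infty.$$

*Proof:* Suppose that this quantity is bounded along a subsequence. Let $V_1,\dots,V_k$ be the structural elements of $f_R$. Passing to a further subsequence, we may assume that the type of each operation is fixed, and that each $|V_i|$ is either bounded or tends to infinity.

After $i$ operations, the value at $y$ depends only on $Y$ in a set $y+A_i$, where $|A_i|\le|V_1|\cdots|V_i|$ and $A_0=\{0\}$. If $Y$ is constant on this set, the value equals that constant. So both values have probability at least $p^{|A_i|}$, whatever $X$ is. If all the $|V_i|$ were bounded, the error would be bounded away from zero, a contradiction.

Let $i$ be the first index with $|V_i|\to\infty$, and let $m$ bound $|A_{i-1}|$. We treat the case where operation $i$ is an erosion; for a dilation, exchange $0$ and $1$. Among the $|V_i|$ values that it inspects at a given pixel, at least $|V_i|/m^2$ depend on pairwise disjoint sets of observed pixels. Its output there is therefore $1$ with probability at most $(1-p^m)^{|V_i|/m^2}$.

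Apply the same flips to two signals that differ in at most $M$ pixels. After operation $i$, the two images agree outside a deterministic set of at most $Mm|V_i|$ pixels. Hence the final outputs are identical, except with probability at most

$$2Mm|V_i|(1-p^m)^{|V_i|/m^2}.\tag{10}$$

For fixed $M$ this tends to zero, uniformly in the two signals.

We now use the notation from the proof of Theorem 2. Fix an integer $a\ge1$, let $R\ge a$, and partition $\mathbf Z^d$ into cubes $T$ of side $a$. Put

$$U_T=\{u+g:\ u\in T,\ g\in\Gamma,\ \ell(g)<\mathrm{ht}(u)\le a\}.$$

Each $X_0\cup U_T$ is a staircase image, and $U_T$ lies within distance $Da$ of $T$. So $|U_T|\le Ca^d$, and each pixel lies in at most $C$ of these sets. Form $X$ by adding each $U_T$ to $X_0$ independently with probability $1/2$.

Let $y\in T$ have height between $1$ and $a$, so that $y\in U_T$. With probability at least $2^{-C}$, no other selected set contains $y$. Given any such outcome of the other selections, there are two equally likely signals. They differ at $y$, and in at most $Ca^d$ pixels altogether. By (10), the conditional probability of an error at $y$ is at least $1/2-o(1)$.

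After a suitable translation, such pixels make up a fraction at least $a/(5bR)$ of $B_R$. The worst-case error is thus at least $ca/R$ for all large $R$ in the subsequence, with $c$ independent of $a$. Since $a$ is arbitrary, we have a contradiction. ■

## IV. Discussion

Formula (1) has a simple reading. A particle larger than $R$ can be mistaken for signal wherever it falls. A smaller particle, of size $2^j$, is typically harmful only at pixels whose depth is at most of that order, and these make up a fraction $O(2^j/R)$ of the image. Theorem 1 says that all interactions among particles, within and across scales, cost only a constant factor more.

No bound deteriorates as the window grows. The argument is also local, since Lemma 5 uses the observation only on the tile $Q$. If a finite image is padded arbitrarily before filtering, that lemma still holds whenever $Q$ lies in the observed region.

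The results have limits. Some threshold is necessary, because independent flips with $\mu_0=1/2$ destroy all information. However, our $\varepsilon$ is very small and our $\kappa$ is very large, and we do not determine their best values. The lower bound is a worst case over noise laws with a given spectrum, so a particular law may permit a smaller error. Finally, [2] allows several structural elements and needs the signal to be only open or only closed. We use multiples of one element and require both properties.

### A. Some Special Cases

Below, $X\in\Phi_R$, the window is a cube of side at least $R$, and the ASF is that of Theorem 1.

• *Union noise.* Let $Y=X\cup N$, with all $\mu_j\le\varepsilon$. For one observation and the structural element $RW$, the MAP filter of [2] is $Y\circ RW$. By persistence,

$$X\subseteq Y\circ RW\subseteq\widehat X.$$

The bias of that filter, measured as expected excess area per pixel, is therefore at most $C\mathcal E_R(\mu)$. By Theorem 2, its worst-case bias has exactly the order $\min(1,\mathcal E_R(\mu))$. The dual statement holds for closings under intersection noise.

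• *Several observations.* Take an odd number $M$ of independent observations, each with independent flips of probability $p<1/2$. A pixel-wise majority vote leaves independent flips of some probability $p_M$. We have $p_M\le\varepsilon$ once $M$ exceeds a number that does not depend on $R$ or $B$. The vote followed by the ASF then has error at most $Cp_M/R$.

This is optimal up to a constant. Add to $X_0$ a uniformly random subset of the pixels of height one. The result is a staircase image, and the Bayes error at each such pixel is $p_M$. After a translation, every estimator has error at least $p_M/(5bR)$.

• *Power-law particle sizes.* Let $\mu_j=\varepsilon2^{-\beta j}$, $\beta>0$. As $R\to\infty$, the minimax error has order $R^{-1}$ for $\beta>1$, order $R^{-1}\log R$ for $\beta=1$, and order $R^{-\beta}$ for $\beta<1$. The same filter attains all three rates.

• *Almost total corruption.* Let $\mu_j=\varepsilon$ for $2^j\le\sqrt R$, and $\mu_j=0$ otherwise. Select cubes independently with probabilities equal to their weights, and invert every covered pixel. A pixel is then correct with probability at most $R^{-\varepsilon/2}$. Nevertheless, the ASF has error at most $CR^{-1/2}$.

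By contrast, consider any filter that compares an average with nonnegative weights to a fixed threshold, such as a median or rank-order filter. By Markov's inequality, wrong pixels carry more than half of the weight with probability at least $1-2R^{-\varepsilon/2}$. On one of the signals $\emptyset$ and $\mathbf Z^d$, such a filter therefore has error at least $1-2R^{-\varepsilon/2}$.

## V. Conclusions

For signals that are both open and closed at size $R$, and for structured noise that is sparse at each scale, the best attainable pixel error is given, up to constants, by the weighted size spectrum (1), capped at one. The ordinary ASF attains it from a single observation, in any dimension and for any finite structural element with at least two points. No cascade of erosions and dilations of bounded length does the same. The exact noise threshold, and the extension to unions of openings and intersections of closings, remain open.
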